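# An Exact Limit Law for the Spatial Distribution of the Mean Peak Age of Information in Dense Monostable ALOHA Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a static Poisson bipolar network in which sources without storage send status updates over slotted ALOHA with Rayleigh fading. Interference couples the queues, and existing formulas for the spatial distribution of the temporal mean peak age of information (PAoI) either saturate the interferers or treat their activities as independent. We determine this distribution for the coupled network when the number $n$ of links per interference area grows, the access and arrival probabilities are of order $1/n$, and the mean-field equation has a unique root. With or without preemption, and from any initial state, the mean PAoI is asymptotically an explicit function of a random variable with density proportional to $e^{-NF}$. Here $F$ is the mean-field free energy and $N$ is an effective number of links. Away from the onset of bistability, for every path-loss exponent $\alpha>2$, the law is Gaussian, with a variance enlarged by the coupling. At the onset, for $\alpha\ge4$, it has a quartic exponent and a relative spread of $n^{-1/4+o(1)}$, whereas independent activities give $O(n^{-1/2})$. The proof uses feedback-controlled dominant systems and a known dimensional reduction theorem.

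## I. Introduction

A monitoring network is useful only while its destinations hold recent information. The age of information (AoI) [2] and its peaks [3] measure this freshness. In a static network each link has its own temporal mean PAoI, determined by the geometry around it. Mankar, Abd-Elmagid and Dhillon [1] asked how this mean is distributed over the links of a Poisson network whose sources have no storage.

The obstacle is feedback. A source that fails stays busy, so it causes further failures, some of which eventually affect it again. This paper finds the distribution with the feedback retained, in the dense regime with a unique mean-field operating point.

### A. Prior Art

For saturated links, spatial variation is described by the meta distribution [4]. Coupled queues have mainly been handled in two ways. Dominant systems [5], [6] add dummy transmissions and give bounds, which were applied to AoI in [7]. Decoupling methods treat the activities of the interferers as independent and solve for their law [8]. The two-step method of [1] combines both ideas. For highly mobile nodes, Sun et al. [9] derived a scalar fixed-point equation and showed that it can have three roots only when the normalized load exceeds 4. Rigorous work on large coupled systems includes asymptotic stability regions [10] and stationary regimes on grids [11]. We know of no published limit law for the spatial fluctuations of the mean PAoI in the coupled static network.

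We also draw on mathematical physics. Parisi and Sourlas [12] predicted that certain elliptic equations driven by white noise reproduce a Gibbs law in two fewer dimensions. Building on [13], Albeverio, De Vecchi and Gubinelli [14] proved the planar case, and we use their theorem. Our near-critical scaling is analogous to that of the Ising–Kac model [15]. Here, however, the relevant noise comes from the frozen node locations, and no Gibbs description of the dynamics is available. Our comparison argument adapts the perturbed test functions of [16] and an exponential change of variable of the kind used in [17].

### B. Contributions

All limit results concern the dense regime (3) below.

1. We construct upper and lower dominant systems with a weak feedback control. For every $\alpha>2$, they bound the time averages of the coupled network, link by link, by approximate solutions of static equations (Theorem 1).
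2. We obtain one formula for the limiting spatial distribution of the mean PAoI, together with its moments (Theorem 3). It holds for all fixed parameters with a unique mean-field root, provided that $\alpha\ge4$ at the critical point where bistability begins. For $\alpha\ge4$ it is locally uniform over loads up to and including 4.
3. Away from the critical point, we compute the variance that the coupling adds (Corollary 1).
4. At the critical point, for $\alpha\ge4$, the map of mean PAoI values converges to a solution of a nonlinear stochastic equation, and its one-point law is non-Gaussian (Theorem 2 and Corollary 2).

## II. System Model

We use the model of [1]. The destinations $y_i$ form a Poisson point process of density $\lambda_{\rm sd}$ in $\mathbb R^2$. Each source $s_i$ lies at distance $R$ from $y_i$ in an independent uniform direction. We add a typical link $0$ with $y_0=0$ and write $\Phi$ for the resulting configuration. The path-loss exponent is $\alpha>2$. Fading gains are unit exponentials, independent across source–destination pairs and slots.

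### A. Conditional Success Probability

Let $X_i(t)=1$ if source $i$ holds an update in slot $t$, and $X_i(t)=0$ otherwise. Each source has an access coin that is on with probability $\xi$, and it transmits when the coin is on and $X_i(t)=1$. Let $S_i(t)$ indicate that the coin is on and that the signal-to-interference ratio of link $i$ would exceed $\beta$. Averaging over the coins and the fading gives

$$\mathbb P[S_i(t)=1\mid\Phi,\text{past}]=\xi\prod_{j\ne i}\bigl(1-\xi g_{ij}X_j(t)\bigr),\tag{1}$$

where $g_{ij}=g(y_i-s_j)$ and $g(z)=\bigl(1+|z|^\alpha/(\beta R^\alpha)\bigr)^{-1}$.

### B. Traffic Model, Queue Disciplines and AoI Metric

Arrivals $I_i(t)$ occur at the start of each slot and are independent Bernoulli$(\lambda_{\rm a})$ variables. An arrival at a busy source is discarded under the non-preemptive (NP) discipline. Under the preemptive (P) discipline it replaces the held update. In both cases

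$$X_i(t+1)=\max\{X_i(t)(1-S_i(t)),\,I_i(t+1)\}.\tag{2}$$

For fixed coins, gains and arrivals, the right side is nondecreasing in the vector $X(t)$.

**Definition 1 (Temporal mean PAoI).** Let $T_k$ be the number of slots that the $k$-th delivered update spends at its source, and let $Y_k$ be the time between deliveries $k-1$ and $k$. The $k$-th peak is $T_{k-1}+Y_k$. We write $\bar A$, or $\bar A_{\rm NP}$ and $\bar A_{\rm P}$, for the upper limit of the running mean of the peaks of link $0$.

The law of $\bar A$ is the spatial distribution of interest. All results also hold for the lower limit. The initial state is arbitrary and may depend on $\Phi$.

### C. The Dense Regime

Fix $\alpha$ and $\beta$, put $\delta=2/\alpha$, and let

$$n=\lambda_{\rm sd}\int g=\pi\lambda_{\rm sd}\beta^\delta R^2\,\Gamma(1+\delta)\Gamma(1-\delta)\to\infty,\qquad \xi=\frac cn,\qquad \lambda_{\rm a}=a\xi.\tag{3}$$

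The pair $(c,a)$ stays in a compact subset of $(0,\infty)^2$, and we call $c$ the load. We choose the unit of length so that $\int g=1$, which makes the density of links equal to $n$. Let $J(z)=\mathbb E\,g(z-s_0)$. This is a radial probability density comparable to $g$.

The mean-field equation for the busy probability is $p=a/(a+e^{-cp})$. Equivalently, $F'(p)=0$, where

$$F(p)=p\log p+(1-p)\log(1-p)-p\log a-\tfrac c2p^2.\tag{4}$$

Let $\mathcal U$ be the set of $(c,a)$ for which there is exactly one root $p_*$. It contains $\{c\le4\}$, where $F$ is strictly convex. On $\mathcal U$ we have $F''(p_*)>0$, except at the *critical point* $(c,a)=(4,e^{-2})$. Indeed, $F'$ changes sign at $p_*$, so $F''(p_*)=0$ forces $F'''(p_*)=0$ and hence $p_*=1/2$.

We write $f$ for the increasing function that corresponds to the discipline in use:

$$f_{\rm NP}(p)=\frac{1+p}{1-p},\qquad f_{\rm P}(p)=p+\frac1{1-p}.\tag{5}$$

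Throughout, $n$ is large, and the positive constants $C,c_0$ do not depend on $n$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-q})$ for every $q$. We omit integer rounding and set

$$\alpha_0=\min(\alpha-2,1),\quad \kappa=\frac{\alpha_0}{1000},\quad \omega=n^{-1/2+\kappa},\quad \tau=n^{-0.4},\quad m=n^{-0.39},\quad e_n=m\tau .$$

## III. From Coupled Queues to Static Equations

### A. Conditional Mean PAoI

Let $L_i(t)$ count the slots since the last arrival, with $L_i(t)=1$ if $I_i(t)=1$. Put $B_i=\lambda_{\rm a}L_iX_i$.

**Lemma 1.** Almost surely the following holds. If the time averages of $X_i$ and $B_i$ converge to $x$ and $b$ along a sequence of delivery times, then $\lambda_{\rm a}$ times the running mean of the peaks converges to

$$\frac{(1-\lambda_{\rm a})(1+x)}{1-x}\quad\text{(NP)},\qquad \frac{1-\lambda_{\rm a}+x-b}{1-x}\quad\text{(P)}.\tag{6}$$

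Moreover, $\lambda_{\rm a}\bar A\le1+2a/\mu_{\rm sat}$, where $\mu_{\rm sat}=\prod_{j\ne0}(1-\xi g_{0j})$.

*Proof.* Drop the index $i$, and put $D=XS$ and $I=I(t+1)$. Then

$$X(t+1)=I+(1-I)(X-D),\qquad (LX)(t+1)=I+(1-I)(L+1)(X-D).$$

By the strong law for martingales, $I$ may be replaced by $\lambda_{\rm a}$ in time averages. Hence $D$ has average $\bar D=\lambda_{\rm a}(1-x)/(1-\lambda_{\rm a})$, and $LD$ has average $(x-b)/(1-\lambda_{\rm a})$. The same law and (1) give $\bar D\ge\xi x\prod_{j\ne i}(1-\xi g_{ij})$, so $x<1$.

The mean of $Y_k$ is $1/\bar D$. The mean of $T_k$ is $x/\bar D$ under NP. Under P it is the average of $LD$ divided by $\bar D$, which is no larger. Both claims follow. ∎

When $b=x^2$ and $x$ is bounded away from 1, the expressions in (6) equal $f(x)+O(1/n)$.

### B. Regular Realizations

Let $\rho=n^{2+2/(\alpha-2)}$, $\Omega=[-\rho,\rho)^2$ and $\Lambda=\{i:y_i\in\Omega\}$. We call $\Phi$ *regular* if it satisfies the conclusions of the next lemma.

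**Lemma 2.** W.o.p., for every $y\in\Omega$, every unit lattice square $Q\subset3\Omega$ and every $\varphi\in C^2(\bar Q)$,

$$\Bigl|\frac1n\sum_{y_j\in Q}g(y-s_j)\varphi(y_j)-\int_QJ(y-x)\varphi(x)\,dx\Bigr|\le C\omega\|\varphi\|_{C^2(Q)}\int_QJ(y-x)\,dx,\tag{7}$$

and $\sum_{y_j\notin3\Omega}g(y-s_j)\le1$.

*Proof.* See Appendix A. ∎

For a vector $p$ indexed by the links, define

$$\mathcal Kp(y)=\xi\sum_jg(y-s_j)p_j,\qquad \mathcal R_i[p]=\log\frac{p_i}{1-p_i}-\log a-\mathcal Kp(y_i).\tag{8}$$

The equations $\mathcal R_i[p]=0$ are the mean-field equations for the given realization. For regular $\Phi$, we have $\mathcal K1\le c(1+C\omega)$ on $\Omega$, and each unit square of $\Omega$ contains $O(n)$ destinations.

### C. Controlled Dominant Systems

Near the critical point, the network has almost no restoring force against fluctuations. We therefore compare it with two networks in which a weak control supplies one. Define the damping

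$$m(p)=1-\frac{1-m}{\max\{1,cp(1-p)\}}.$$

This function is Lipschitz, and $m\le m(p)\le m+F''(p)^-$, where $z^-=\max(-z,0)$.

• *Step 1 (Target profiles).* The upper profile $p(t)$ starts at $1$ on every link. In each slot, every $i\in\Lambda$ with $\mathcal R_i[p]>\tau m(p_i)+e_n$ lowers $p_i$ by $n^{-5}$. The lower profile starts at $0$, and every $i\in\Lambda$ with $-\mathcal R_i[p]>\tau m(p_i)+e_n$ raises $p_i$ by $n^{-5}$. At all times,

$$\pm\mathcal R_i[p(t)]\ge\tau m(p_i(t)),\qquad i\in\Lambda,\tag{9}$$

with the plus sign for the upper profile.

To see this, note that changes in $\mathcal Kp$ only help. If $p_i$ is within $1/n$ of its starting value, the logarithm in (8) makes (9) trivial. Otherwise (9) keeps $p_i$ away from the opposite endpoint, and one step costs only $O(n^{-4})$.

Each profile stops moving by time $t_0=n^5|\Lambda|$. From then on, $|\mathcal R_i|\le\tau m(p_i)+e_n$ on $\Lambda$.

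• *Step 2 (Feedback).* The systems $X^+$ and $X^-$ start from the all-busy and all-idle states, and links outside $\Lambda$ stay in those states. Both use the coins, gains and arrivals of the original network. In each system let

$$Z(t,\cdot)=\mathcal K\bigl(X^\pm(t)-p(t)\bigr),\qquad Z_i=Z(t,y_i).$$

In $X^+$, a successful transmission of link $i$ clears its update only with the first probability below. In $X^-$, an arrival is admitted only with the second:

$$\min\{1,e^{-\mathcal R_i+m(p_i)Z_i}\},\qquad \min\{1,e^{\mathcal R_i-m(p_i)Z_i}\}.\tag{10}$$

These decisions use independent uniform variables. By the monotonicity of (2), $X^-\le X\le X^+$ on every sample path.

**Lemma 3.** Given a regular $\Phi$, in either system, w.o.p. $\|Z(t,\cdot)\|_{C^2(\Omega)}\le\tau$ for all $t\le t_0+2n^3$.

*Proof.* See Appendix B. ∎

**Theorem 1.** Let $\alpha>2$, assume (3), and let $\Phi$ be regular. There are vectors $p^-$ and $p^+$ with entries in $[0,1]$, determined by $\Phi$, that both satisfy

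$$|\mathcal R_i[p]|\le Ce_n+2\tau F''(p_i)^-,\qquad i\in\Lambda.\tag{11}$$

Almost surely, for every initial state and every $i\in\Lambda$, all limit points $x$ and $b$ of the time averages of $X_i$ and $B_i$ obey

$$p_i^--Ce_n\le x\le p_i^++Ce_n,\qquad (p_i^-)^2-Ce_n\le b\le(p_i^+)^2+Ce_n.\tag{12}$$

*Proof.* See Appendix C. ∎

**Remark 1.** For $c\le4$ the last term of (11) vanishes, and the error is $O(n^{-0.79})$. The analysis at the critical point needs an exponent greater than $3/4$.

## IV. Spatial Distribution of the Mean PAoI

### A. Effective Number of Links

Let hats denote Fourier transforms. For $(c,a)\in\mathcal U$, define positive numbers $\nu,\varepsilon,N$ by

$$\varepsilon^2=\frac{c^2p_*^2}{n}\int_{\mathbb R^2}\frac{\hat g(k)^2}{\bigl(\nu+c(1-\hat J(k))\bigr)^2}\frac{dk}{(2\pi)^2},\qquad \nu=F''(p_*)+16\varepsilon^2,\qquad N=\frac1{\nu\varepsilon^2}.\tag{13}$$

The integral decreases in $\nu$, so there is exactly one solution. The number $\varepsilon$ will be the scale of the spatial fluctuations. We consider parameter sequences of two kinds.

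- **Case (G):** $\alpha>2$, and $(c,a)\in\mathcal U$ converges to a non-critical point of $\mathcal U$.
- **Case (C):** $\alpha\ge4$, $c\le4$, and $(c,a)\to(4,e^{-2})$.

In case (G), $\nu\asymp1$ and $\varepsilon\asymp n^{-1/2}$. In case (C), $\nu\to0$. We have $1-\hat J(k)\ge c_0\min(|k|^2,1)$, and for $\alpha\ge4$ and small $k$ also $1-\hat J(k)\le C|k|^2\log(1/|k|)$. Inserting these in (13) gives $c_0/(n\log n)\le\nu\varepsilon^2\le C/n$. Since $\nu\ge16\varepsilon^2$, it follows that

$$c_0n^{-1/2}\le\varepsilon\le Cn^{-1/4},\qquad \nu\ge n^{-1/2-o(1)},\qquad \nu\varepsilon\ge n^{-3/4-o(1)}.\tag{14}$$

Thus $e_n=o(\nu\varepsilon)$ in both cases.

### B. A Comparison Principle

The linear response to fluctuations in the density of sources is

$$\zeta^\circ(y)=\frac1n\sum_{j\ne0}\Gamma_\nu(y-s_j)-\int\Gamma_\nu,\qquad \Gamma_\nu=\sum_{l\ge0}\Bigl(\frac c{c+\nu}\Bigr)^{l+1}J^{*l}*g.\tag{15}$$

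By Campbell's formula, $p_*\zeta^\circ(y)$ has mean $0$ and variance $\varepsilon^2$. Let $\zeta$ be $\zeta^\circ$ multiplied by a smooth cutoff at scale $\rho$ that equals $1$ on $2\Omega$ and $0$ outside $3\Omega$. Write $\zeta_j=\zeta(y_j)$.

**Lemma 4.** In both cases, w.o.p. $|\zeta|\le n^\kappa\varepsilon$ everywhere and the following holds. Let $p$ be a $[0,1]$-valued solution of (11). Let $w\ge-2$ be a $C^2$ function, bounded in case (G), with $|\nabla w|+|\nabla^2w|=O(\omega)$. If $p_j\le w(y_j)e^{\zeta_j}$ for all $j$, with equality at some $i\in\Lambda$, then

$$F'(p_i)-\nu\zeta_ip_i+ce^{\zeta_i}(w-J*w)(y_i)\le o(\nu\varepsilon)+2\tau F''(p_i)^-,\tag{16}$$

uniformly in $p$, $w$ and $i$. If instead $w\le2$ and $we^\zeta$ touches $p$ from below, the negative of the left side obeys the same bound.

*Proof.* See Appendix D. ∎

### C. Solutions of the Static Equations

**Lemma 5.** In case (G), w.o.p. every $[0,1]$-valued solution of (11) satisfies $p_0=p_*+p_*\zeta_0+o(\varepsilon)$.

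*Proof.* Uniqueness of the root and $F''(p_*)\ge c_0$ give $F'(p)/(p-p_*)\ge c_0$ and $F''(p)^-\le C|p-p_*|$. Take a smooth $\psi$ with values in $[0,1]$, with $\psi(0)=0$ and $\psi=1$ outside $(-1,1)^2$. Put

$$d=\sup_j\bigl(p_je^{-\zeta_j}-p_*-2\psi(y_j/\rho)\bigr).$$

If $d>0$, it is attained at some $i\in\Lambda$. Apply Lemma 4 to $w=p_*+d+2\psi(\cdot/\rho)$, for which $w-J*w=O(1/n)$. This gives

$$F'(p_i)\le\nu\zeta_ip_i+o(\varepsilon)+C\tau|p_i-p_*|.$$

Since also $p_i\ge p_*e^{\zeta_i}$, we obtain $|p_i-p_*|\le C\omega$. Taylor expansion now yields

$$F'(p_i)-\nu\zeta_ip_i=\nu(p_ie^{-\zeta_i}-p_*)+O(\omega^2)\ge\nu d-C\omega^2.$$

Hence $d\le o(\varepsilon)$, and $p_0\le p_*e^{\zeta_0}+o(\varepsilon)$. The lower bound is symmetric. ∎

In case (C) the nonlinearity survives in the limit. Let $\Sigma(\ell)=\int_{|z|\le\ell}|z|^2J(z)\,dz$, and define the correlation length $\ell$ as the largest solution of $\nu\ell^2=c\Sigma(\ell)/4$. In both cases put

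$$V_n(u)=N\bigl(F(p_*+\varepsilon u)-F(p_*)\bigr).$$

In case (C), pass to a subsequence on which $(4-c)/\nu$, $4(p_*-\frac12)/\sqrt\nu$ and $4\varepsilon/\sqrt\nu$ converge, to $\theta_0$, $\theta_1$ and $\theta_2$. Because $F''(\frac12+z)=4-c+16z^2/(1-4z^2)$, the functions $V_n$ converge locally in $C^2$ to the convex polynomial $V$ given by

$$V(0)=V'(0)=0,\qquad V''(u)=\theta_0+(\theta_1+\theta_2u)^2,\qquad \theta_0+\theta_1^2+\theta_2^2=1.\tag{17}$$

The same formula for $F''$ shows that $V_n'(u)/u\ge c_0$ for all $|u|\ge1$ in the domain of $V_n$.

**Theorem 2.** In case (C), along a further subsequence, the networks can be realized on one probability space with a planar white noise $\dot W$ and a continuous solution $U$ of

$$-\Delta U+V'(U)=\sqrt{4\pi}\,\dot W\tag{18}$$

so that the following hold.

1. Each $U(x)$ has density proportional to $e^{-V}$.
2. Almost surely, for every $M$, and uniformly over $[0,1]$-valued solutions $p$ of (11),
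$$\max_{|y_i|\le M\ell}\Bigl|\frac{p_i-p_*}\varepsilon-U(y_i/\ell)\Bigr|\to0.$$
3. W.o.p. all these solutions satisfy $|p_0-p_*|\le C\varepsilon K_n$, where $K_n$ has bounded moments of every order.

Moreover, $N\sim\pi n\Sigma(\ell)$.

*Proof.* See Appendix E. ∎

### D. Moments and Distribution of $\bar A$

**Theorem 3.** Assume (3), with $(c,a)$ in a compact set $\mathcal C$. Suppose that either

- $\alpha>2$ and $\mathcal C\subset\mathcal U\setminus\{(4,e^{-2})\}$, or
- $\alpha\ge4$ and $\mathcal C\subset\{c\le4\}$.

Then, for either discipline, uniformly over $\mathcal C$ and over initial states,

$$\sup_{0<z<1}\left|\,\mathbb P\bigl[\lambda_{\rm a}\bar A\le f(z)\bigr]-\frac{\int_0^ze^{-NF(p)}\,dp}{\int_0^1e^{-NF(p)}\,dp}\right|\to0.\tag{19}$$

If $\Pi$ has density proportional to $e^{-NF}$ on $(0,1)$, then for every integer $q\ge1$,

$$\mathbb E\bigl[(\lambda_{\rm a}\bar A-f(p_*))^q\bigr]=f'(p_*)^q\,\mathbb E\bigl[(\Pi-p_*)^q\bigr]+o(\varepsilon^q).$$

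*Proof.* By compactness, it suffices to treat a sequence in case (G), or a subsequence as in Theorem 2.

In case (G), put $V(u)=u^2/2$. The Poisson integral $p_*\zeta_0/\varepsilon$ has variance $1$ and summands of size $O(n^{-1/2})$. It is therefore asymptotically standard normal and has bounded moments.

By Lemma 5 or Theorem 2, the two variables $(p_0^\pm-p_*)/\varepsilon$ differ by $o(1)$ in probability and converge to the law proportional to $e^{-V}$. Since $e_n$ and $\lambda_{\rm a}$ are $o(\varepsilon)$, equations (6) and (12) show that

$$\frac{\lambda_{\rm a}\bar A-f(p_*)}{\varepsilon f'(p_*)}$$

has the same limit. The variable $(\Pi-p_*)/\varepsilon$ has density proportional to $e^{-V_n}$. In both cases $V_n\to V$ and $V_n'(u)/u\ge c_0$ for $|u|\ge1$, so this variable also converges to that law, with all its moments. The limit has a continuous distribution function, which proves (19).

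For the moments, the displayed ratio is w.o.p. bounded by $C(1+|\zeta_0|/\varepsilon)$ in case (G) and by $CK_n$ in case (C). On the exceptional event we use the last bound of Lemma 1, together with

$$\mathbb E\,\mu_{\rm sat}^{-q}=\exp\Bigl(n\int\bigl((1-\xi g)^{-q}-1\bigr)\Bigr)\le C_q.$$

By Hölder's inequality, every power of the ratio is uniformly integrable. ∎

**Corollary 1.** Let $\alpha>2$, fix a non-critical $(c,a)\in\mathcal U$, and put $\chi=cp_*(1-p_*)<1$. Then $\sqrt n\,(\lambda_{\rm a}\bar A-f(p_*))$ converges, in distribution and in all moments, to a centered Gaussian with variance

$$\bigl(f'(p_*)\,p_*\chi\bigr)^2\sum_{l\ge0}(l+1)\chi^l\,(g*g*J^{*l})(0).\tag{20}$$

*Proof.* By (13), $n\varepsilon^2\to p_*^2\chi^2\int\hat g^2(1-\chi\hat J)^{-2}\,dk/(2\pi)^2$. Expand the denominator. ∎

**Corollary 2.** Let $\alpha\ge4$ and $(c,a)=(4,e^{-2})$. Both

$$\tfrac18N^{1/4}\bigl(\lambda_{\rm a}\bar A_{\rm NP}-3\bigr)\qquad\text{and}\qquad \tfrac15N^{1/4}\bigl(\lambda_{\rm a}\bar A_{\rm P}-\tfrac52\bigr)$$

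converge, in distribution and in all moments, to the law with density proportional to $e^{-4u^4/3}$. Here

$$N\sim\pi\lambda_{\rm sd}R^2\Bigl(1+\frac{\beta^\delta}{2\cos\pi\delta}\Bigr)\quad(\alpha>4),\qquad N\sim\frac2{\pi^2}\,n\log n\quad(\alpha=4).$$

*Proof.* At this point $V(u)=u^4/12$, $\varepsilon=N^{-1/4}/2$ and $\ell=n^{1/4+o(1)}$. For $\alpha>4$, $\Sigma(\infty)=R^2+\int|z|^2g=R^2\bigl(1+\beta^\delta/(2\cos\pi\delta)\bigr)$. For $\alpha=4$, our units give $\beta R^4=4/\pi^4$, so $\Sigma(\ell)\sim8\pi^{-3}\log\ell$. Now use $N\sim\pi n\Sigma(\ell)$. ∎

## V. Discussion

*Independent activities.* Suppose, as in [1], that the interferers transmit with probabilities $\xi q_j$, where the $q_j\in[0,1]$ are i.i.d. and independent of the locations. The logarithm of the conditional success probability then has variance at most $n\int(\xi g/(1-\xi))^2=O(1/n)$. The predicted $\lambda_{\rm a}\bar A$ therefore has spread $O(n^{-1/2})$, whatever the law of $q_j$. In the setting of Corollary 2, every such prediction is at Kolmogorov distance at least $\frac12-o(1)$ from the true distribution.

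In the setting of Corollary 1, even the correct choice $q_j=p_*$ reproduces only the term $l=0$ of (20). All the other terms are positive, so independence always underestimates the variance there.

*The meaning of $N$.* Consider $N$ users on one channel. Idle users become busy at rate $a$, and each of $k$ busy users is served at rate $e^{-c(k-1)/N}$. The stationary weights are $\binom Nka^ke^{ck(k-1)/(2N)}$, which equal $e^{-NF(k/N)}$ to exponential order. So the variation across space in the infinite network has the same form as the variation over time in a single cell. At the critical point with $\alpha>4$, $N$ is asymptotically the mean number of links in a disc whose radius is the root mean square range of $J$.

*Clustering.* Theorems 1 and 2 and Lemma 1 apply to all links near the origin at once. At the critical point, for $\alpha\ge4$, the mean PAoI of link $i$ is thus $\lambda_{\rm a}^{-1}\bigl[f(\frac12)+f'(\frac12)\varepsilon U(y_i/\ell)+o(\varepsilon)\bigr]$. Links with above-average age form patches whose scale is $n^{1/4+o(1)}$ link lengths.

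## VI. Conclusion

We determined the limiting spatial distribution and moments of the mean PAoI in dense Poisson ALOHA networks with coupled queues and a unique mean-field root. One formula covers the Gaussian regime for $\alpha>2$ and, for $\alpha\ge4$, the crossover to a quartic law as the critical point is approached with $c\le4$. The result is asymptotic, and we give no rate of convergence. It does not cover parameters with several roots, the approach to the critical point from $c>4$, or the critical point for $2<\alpha<4$.

## Appendix

We repeatedly use the following facts. For bounded $z'$, $g(z+z')\asymp g(z)$. The function $g$ is $C^2$, with $|\nabla g|+|\nabla^2g|\le Cg$ and $|\nabla^2g(z+z')-\nabla^2g(z)|\le C|z'|^{\alpha_0}g(z)$ for $|z'|\le1$. Convolution with a nonnegative kernel preserves these properties, with the same constants. Finally, $|\hat J|\le|\hat g|\in L^2$ and $|\hat J(k)|\le1-c_0\min(|k|^2,1)$, so Fourier inversion gives

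$$\|J^{*l}*g\|_\infty\le C/(l+1).\tag{21}$$

### A. Proof of Lemma 2

On a unit square $Q$, write $\varphi$ as its value at a corner plus integrals of $\partial_1\varphi$, $\partial_2\varphi$ and $\partial_1\partial_2\varphi$. For any signed measure $\sigma$ on $Q$, Fubini's theorem then gives the Koksma–Hlawka bound

$$\Bigl|\int\varphi\,d\sigma\Bigr|\le4\|\varphi\|_{C^2(Q)}\sup_{Q'}|\sigma(Q')|,\tag{22}$$

where $Q'$ ranges over axis-parallel rectangles in $Q$.

Fix $y$ and $Q'$, and put $\Theta=\int_QJ(y-x)\,dx$. The sum $n^{-1}\sum_{y_j\in Q',\,j\ne0}g(y-s_j)$ has mean $\int_{Q'}J(y-x)\,dx$, variance at most $C\Theta^2/n$, and terms at most $C\Theta/n$. Link $0$ adds at most $C\Theta/n$. By Bernstein's inequality, the deviation is at most $C\omega\Theta$ w.o.p.

Take a union bound with $y$ and the corners of $Q'$ on a grid of mesh $1/n$. Monotonicity in $Q'$ and $|\nabla g|\le Cg$ extend the estimate off the grid. Then (22) gives (7).

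The remaining sum is at most $C\sum_{y_j\notin3\Omega}|y_j|^{-\alpha}$. Its mean and its terms are $O(1/n)$, so it is at most $1$ w.o.p. ∎

### B. Proof of Lemma 3

Fix one of the two systems and call it $X$. Vectors are indexed by $\Lambda$. Put $\tilde X=X-p$, $m_i=m(p_i)$ and $M_i(t)=X_i(t+1)-\mathbb E[X_i(t+1)\mid\text{past}]$. For negative times, keep the initial profile and set $\tilde X=M=0$.

*1) Drift.* In the upper system let $r_i=a/p_i$ and $m_i'=0$. In the lower system let $r_i=e^{-\mathcal Kp(y_i)}/(1-p_i)$ and $m_i'=m_i$. The sign of $\mathcal R_i$ gives $c_0\le r_i\le1+a$.

The product in (1) equals $e^{-\mathcal Kp(y_i)-Z_i}+O(1/n)$. If $|Z_i|\le\tau$, then (9) shows that the exponential in (10) is at most $1$. Up to errors $O(\xi/n)$, an idle link then becomes busy with probability $\xi r_ip_ie^{-m_i'Z_i}$, and a busy link becomes idle with probability $\xi d_i$, where

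$$d_i=r_i(1-p_i)e^{-(1-m_i+m_i')Z_i}.$$

Expanding the exponentials gives

$$\tilde X_i(t+1)-\tilde X_i(t)=\xi\bigl[-r_i\tilde X_i+r_i\gamma_iZ_i+h_i\tilde X_iZ_i+O(\tau^2)\bigr]+M_i(t),\tag{23}$$

with $\gamma_i=(1-m_i)p_i(1-p_i)\le(1-m)/c$ and $h_i=r_i[m_i'+(1-p_i)(1-m_i)]$. Given $\Phi$, these coefficients are deterministic and bounded, and they change by $O(n^{-5})$ per slot.

*2) Noise.* Given the coins, $S_i$ and $S_j$ are independent for $i\ne j$. Hence, given the past,

$$\mathbb E[S_iS_j]=\xi^2(1-g_{ij}X_j)(1-g_{ji}X_i)\prod_{k\ne i,j}\bigl(1-\xi X_k(g_{ik}+g_{jk}-g_{ik}g_{jk})\bigr).$$

Arrivals and control decisions use variables private to each link. Comparing the last display with (1), factor by factor, we get

$$|\mathrm{Cov}(M_i,M_j)|\le|\mathrm{Cov}(S_i,S_j)|\le\xi^2\Bigl(g_{ij}+g_{ji}+\xi\sum_kg_{ik}g_{jk}\Bigr).$$

By regularity, the sum over $j\in\Lambda$ is $O(\xi)$. Also $\mathrm{Var}(M_i)=O(\xi)$. So $w\cdot M(t)$ has conditional variance at most $C\xi\|w\|_2^2$.

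Now take deterministic weights with $\|w(s)\|_1\le C\Theta$ and $\|w(s)\|_\infty\le C\Theta/n$. The variable $|M_j|$ is at most the sum of the coin indicator of $j$, its arrival indicator and $C\xi$. Rosenthal's inequality therefore bounds every $L^q$ norm of $w(s)\cdot M(s)$ by $C_q\Theta/n$.

Burkholder's inequality [18, Theorem 21.1] bounds the $L^q$ norm of a martingale by $C_q$ times the sum of two $L^q$ norms: that of the square root of its summed conditional variances, and that of its largest increment. Over polynomially many slots it gives, w.o.p.,

$$\Bigl|\sum_sw(s)\cdot M(s)\Bigr|\le n^\kappa\Bigl[\Bigl(\xi\sum_s\|w(s)\|_2^2\Bigr)^{1/2}+\frac\Theta n\Bigr].\tag{24}$$

*3) Linear response.* Freeze the coefficients, and regard $r$ and $\gamma$ as diagonal matrices. Define

$$\mathbf K=(\xi g_{ij})_{i,j\in\Lambda},\qquad \mathbf D=\mathbf I-\xi r,\qquad \mathbf T=\mathbf D+\xi r\gamma\mathbf K.$$

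For $y\in\Omega$, let $\mathbf k$ be the row vector $(\xi g(y-s_j))_j$ or one of its $y$-derivatives of order at most two. We claim that

$$\|\mathbf k\mathbf T^u\|_1\le Ce^{-c_0\xi mu},\qquad \|\mathbf k\mathbf T^u\|_\infty\le\frac Cn,\qquad \xi\sum_{u\ge0}\|\mathbf k\mathbf T^u\|_2^2\le\frac C{n\sqrt m}.\tag{25}$$

Since $\mathbf T$ has nonnegative entries, it suffices to treat the undifferentiated vector. The row sums of $\gamma\mathbf K$ are at most $(1-m)(1+C\omega)\le1-m/2$, which gives the first bound. The second follows from the first, from $\mathbf K_{ij}\le\xi$, and from the identity

$$\mathbf T^u=\mathbf D^u+\sum_{v<u}\mathbf T^v\,\xi r\gamma\mathbf K\,\mathbf D^{u-1-v}.\tag{26}$$

For the third, the functions $\varphi=(J^{*l}*g)(\cdot-s_j)$ satisfy $\|\varphi\|_{C^2(Q)}\le C\min_Q\varphi$. For them, (7) gives

$$\xi\sum_{i\in\Lambda}g(y-s_i)\varphi(y_i)\le c(1+C\omega)\,(J*\varphi)(y).$$

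By induction and (21), the entries of $\mathbf k(\gamma\mathbf K)^l$ are at most $C(1-m/2)^l/(n(l+1))$. Their sum is at most $C(1-m/2)^l$. Hence

$$\|\mathbf k(\gamma\mathbf K)^l\|_2\le C(1-m/2)^l\,\bigl(n(l+1)\bigr)^{-1/2}.$$

For $z=e^{\mathrm i\xi\vartheta}$ with $|\vartheta|\le\pi/\xi$,

$$\sum_uz^u\mathbf T^u=\sum_l\bigl[(\mathbf I-z\mathbf D)^{-1}z\xi r\gamma\mathbf K\bigr]^l(\mathbf I-z\mathbf D)^{-1}.$$

The entries of the diagonal matrix $\xi r(\mathbf I-z\mathbf D)^{-1}$ have modulus at most $b_\vartheta=(1+c_0\vartheta^2)^{-1/2}$. Summing over $l$ gives

$$\Bigl\|\sum_uz^u\mathbf k\mathbf T^u\Bigr\|_2^2\le\frac{C\,b_\vartheta^2}{\xi^2n\,\bigl(1-b_\vartheta(1-m/2)\bigr)}\le\frac C{\xi^2n\,(m+\vartheta^2)}.$$

Parseval's identity now yields the third bound in (25).

*4) Induction on time.* Let $H=n^2$. Take $y$ in a polynomially fine net of $\Omega$ that contains all its destinations. Only polynomially many sums of the form (24) occur below, and their weights are deterministic. We work on the event that (24) holds for all of them.

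Assume that $\|Z(s,\cdot)\|_{C^2(\Omega)}\le\tau$ for all $s<t$. Freeze the coefficients at time $t$. On $[t-2H,t)$ this changes (23) only within its error term. Treating every term that contains $Z$ as $O(\tau)$, we obtain for $t-H\le s<t$

$$\tilde X(s)=\hat M(s)+O(\tau),\qquad \hat M(s)=\sum_{v<H}\mathbf D^vM(s-1-v).$$

Fix $u<H$ and a rectangle $Q'$ in a unit square $Q\subset\Omega$. Rectangles cut out only polynomially many sets of destinations. With $\Theta=e^{-c_0\xi u}\int_QJ(y-x)\,dx$, the bound (24) gives

$$\Bigl|\sum_{y_j\in Q'}\mathbf k_j\,\mathbf D_{jj}^u\,h_j\hat M_j(s)\Bigr|\le C\omega\Theta.$$

Apply (22) with $\varphi=Z(s,\cdot)$, and sum over $Q$. Since $\omega\le\tau$, the vector $E(s)=(h_j\tilde X_j(s)Z_j(s))_j$ satisfies $|\mathbf k\mathbf D^uE(s)|\le C\tau^2e^{-c_0\xi u}$. The rows of $\mathbf K$ are among the vectors $\mathbf k$. Hence (25) and (26) give $|\mathbf k\mathbf T^uE(s)|\le C\tau^2e^{-c_0\xi mu}$.

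Iterating (23) over $H'\le H$ slots now yields

$$\mathbf k\tilde X(t)=\mathbf k\mathbf T^{H'}\tilde X(t-H')+\sum_{u<H'}\mathbf k\mathbf T^uM(t-1-u)+O\bigl(\tau^2\min(m^{-1},\xi H')\bigr).\tag{27}$$

Take $H'=H$. The first term is superpolynomially small. By (24) and (25), the second is $O(\omega m^{-1/4})=O(n^{-0.4015})$. The third is $O(n^{-0.41})$.

So $Z(t,\cdot)$ and its first two derivatives are $o(\tau)$ on the net. They are uniformly Hölder continuous because $|\tilde X_j|\le1$. Thus $\|Z(t,\cdot)\|_{C^2(\Omega)}\le\tau$, which closes the induction. ∎

### C. Proof of Theorem 1

Keep the notation of Appendix B. Now $p$ is the final profile, whose entries on $\Lambda$ are bounded away from $0$ and $1$. A bar denotes expectation given $\Phi$, averaged over $t\in\mathcal T=[t_0+n^3,t_0+2n^3)$. Define $p^\pm=\overline{X^\pm}$.

In each system, define $B_i=\lambda_{\rm a}L_iX_i$ from the original arrivals, with $L_i(0)=1$. W.o.p. $B_i\le\log^2n$ throughout. All quantities below are polynomially bounded, so events that fail w.o.p. contribute negligibly to expectations.

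*1) A link is nearly uncorrelated with its interference.* The conditional drift of $B_i$ is

$$\xi\bigl[aX_i-(a+d_i)B_i+O((1+B_i)/n)\bigr].\tag{28}$$

Put $b_i=ap_i/(a+r_i(1-p_i))$, and let $G(t)$ stand for either $\tilde X_i(t)$ or $B_i(t)-b_i$. Iterate (23) and (28) over $H'=n\log^2n$ slots, treating the terms that contain $Z$ as errors. For $t\in\mathcal T$ this gives, w.o.p.,

$$G(t)=G'(t)+O(\tau\log^2n).$$

Here $G'(t)$ is a linear combination, with bounded deterministic coefficients, of the martingale increments of $X_i$ and $B_i$ in the last $H'$ slots. Each increment has expected absolute value $O(\xi)$. W.o.p. $|G'|\le C\log^2n$.

Multiply (27) at $y=y_i$ by $G'(t)$ and take expectations. The first term contributes zero. In the second, only increments from the same slot are correlated, and $|\mathbf k\mathbf T^uM(s)|\le n^{\kappa-1}$ w.o.p. It therefore contributes $O(H'\xi n^{\kappa-1})$. The third contributes $O(\tau^2\log^4n)$. Consequently

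$$\mathbb E\,G(t)=O(\tau\log^2n),\qquad \mathbb E[G(t)Z_i(t)]=O(e_n).\tag{29}$$

*2) The static equations.* Average (23) over $\mathcal T$. The left side telescopes, and (29) gives

$$\bar X_i-p_i=(1-m_i)p_i(1-p_i)\bar Z_i+O(e_n).$$

Also $\mathcal K\bar X(y_i)=\mathcal Kp(y_i)+\bar Z_i$. Therefore

$$\mathcal R_i[\bar X]=\mathcal R_i[p]-m_i\bar Z_i+O(e_n).$$

The modulus of the right side is at most $2\tau m_i+Ce_n\le2\tau m(\bar X_i)+Ce_n$. This proves (11).

Up to $O(\tau^2)$, $d_i$ is an affine function of $Z_i$. So (29) gives $\overline{d_iX_i}=\bar d_i\bar X_i+O(e_n)$ and $\overline{d_iB_i}=\bar d_i\bar B_i+O(e_n)$. Averaging (28), we obtain

$$\bar B_i=\frac a{a+\bar d_i}\,\bar X_i+O(e_n).$$

An idle link becomes busy with probability exactly $\xi a$ in the upper system, and at most $\xi a$ in the lower system. Averaging the drift of $X_i$ therefore shows that $a/(a+\bar d_i)$ equals $\bar X_i+O(e_n)$ in the upper system, and is at least $\bar X_i-Ce_n$ in the lower one. Hence $\bar B_i^+\le(p_i^+)^2+Ce_n$ and $\bar B_i^-\ge(p_i^-)^2-Ce_n$.

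*3) Time averages.* Fix $u\in\mathcal T$. For each $t\ge u$, start the two systems at time $t-u$. Their states at time $t$ bound $X_i(t)$, whatever the initial state was. As $t$ varies, these bounds form stationary sequences with a finite range of dependence. Their time averages converge almost surely to $\mathbb E[X_i^\pm(u)\mid\Phi]$.

The same argument applies to $B_i$ once $L_i$ is replaced by $\min(L_i,u+1)$. This replacement changes the time average by at most $(1-\lambda_{\rm a})^u=o(e_n)$. Averaging the resulting inequalities over $u\in\mathcal T$ gives (12). ∎

### D. Proof of Lemma 4

Let $\eta(y)=n^{-1}\sum_{j\ne0}g(y-s_j)-1$. By (15), $\nu\zeta^\circ=c(J*\zeta^\circ-\zeta^\circ+\eta)$.

By (21), $\Gamma_\nu$ and its first two derivatives are $O(\log n)$. By Plancherel's identity, the first and second derivatives of $\zeta^\circ$ have variance $O(n^{-1}\log n)$. Apply Bernstein's inequality on a fine net of $3\Omega$, and extend it by the weighted Hölder bound stated before (21). W.o.p.,

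$$|\zeta|\le n^\kappa\varepsilon,\qquad |\nabla\zeta|+|\nabla^2\zeta|\le\omega\qquad\text{on }\mathbb R^2.$$

By Minkowski's inequality, every $L^q$ norm of $\int_{x\notin2\Omega}|x|^{-\alpha}|\zeta^\circ(x)|\,dx$ is $O(n^{-2})$. Hence, w.o.p.,

$$\nu\zeta=c(J*\zeta-\zeta+\eta)+O(1/n)\quad\text{on }\Omega.\tag{30}$$

Assume these events and regularity. Suppose first that $|w|\le3$, and put $\Psi=we^\zeta$. For $y\in\Omega$, apply Lemma 2 to $\varphi=\Psi-\Psi(y)$. This gives

$$\frac1n\sum_jg(y-s_j)\Psi(y_j)=(J*\Psi+\eta\Psi)(y)+O(E_1),\qquad E_1=\frac1n+\omega\int J(z)\min\{1,\omega(1+|z|)\}\,dz.$$

Expanding $e^{\zeta(y+z)-\zeta(y)}$ to first order gives

$$J*\Psi=e^\zeta\bigl[J*w+w(J*\zeta-\zeta)\bigr]+O(E_2),\qquad E_2=\int J(z)\min\{n^\kappa\varepsilon,\omega|z|\}\min\{1,\omega|z|\}\,dz.$$

In case (C), both errors are $O(\omega^2\log n)$ because $\alpha\ge4$. In case (G), $n^\kappa\varepsilon=O(\omega)$, and both are $O(\omega^{1+\alpha_0}\log n)$. In either case they are $o(\nu\varepsilon)$. With (30), we obtain on $\Omega$

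$$\xi\sum_jg(\cdot-s_j)\Psi(y_j)=(c+\nu\zeta)\Psi-ce^\zeta(w-J*w)+o(\nu\varepsilon).$$

At $y_i$, the left side is at least $\mathcal Kp(y_i)$, and $\Psi(y_i)=p_i$. Substituting into (11) gives (16).

For general $w\ge-2$, apply this to $\sigma(w)$. Here $\sigma$ is smooth and nondecreasing with bounded derivatives, equals the identity on $[-2,2]$, and satisfies $|\sigma(w)|\le\min(|w|,3)$. Since $p_je^{-\zeta_j}\in[0,2)$, the function $\sigma(w)e^\zeta$ still touches $p$ from above at $i$. Also $J*\sigma(w)\le J*w$, so (16) follows for $w$. Touching from below is symmetric. ∎

### E. Proof of Theorem 2

*1) The rescaled operator.* The function $\Sigma$ converges for $\alpha>4$ and grows logarithmically for $\alpha=4$. By (14), $\ell\to\infty$, $\ell\le n^{1/4+o(1)}$ and $\varepsilon/\ell\le Cn^{-1/2}$. Define

$$\mathcal L\varphi(x)=\frac c\nu\int J(z)\bigl[\varphi(x)-\varphi(x+z/\ell)\bigr]dz,\qquad \frac c\nu=\frac{4\ell^2}{\Sigma(\ell)}.$$

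For fixed $r>0$ we have $\Sigma(r\ell)/\Sigma(\ell)\to1$. Also $\ell\,\Sigma(\ell)^{-1}\int_{|z|>\ell}|z|J\to0$. Taylor's formula and radial symmetry therefore give

$$\|\mathcal L\varphi\|_\infty\le C\bigl(\|\nabla\varphi\|_\infty+\|\nabla^2\varphi\|_\infty\bigr).$$

They also give $\mathcal L\varphi\to-\Delta\varphi$ uniformly whenever these norms are finite and $\nabla^2\varphi$ is uniformly continuous.

In particular, the symbol $\sigma_n(k)=(c/\nu)(1-\hat J(k/\ell))$ tends to $|k|^2$. For $1\le|k|\le\ell$,

$$\sigma_n(k)\ge c_0|k|^2\,\Sigma(\ell/|k|)/\Sigma(\ell)\ge c_0|k|^{3/2}.$$

For $|k|>\ell$, we have $\sigma_n(k)\ge c_0/\nu$.

*2) The rescaled disorder.* The stationary field $G_n(x)=p_*\zeta^\circ(\ell x)/\varepsilon$ has variance $1$. Its spectral density is proportional to $\hat g(k/\ell)^2/(1+\sigma_n(k))^2$. By the bounds above, this function tends to $(1+|k|^2)^{-2}$ in $L^1\bigl((1+|k|^{1/2})dk\bigr)$. In particular, the region $|k|>\ell$ contributes $O(\nu^2\ell^{5/2})=o(1)$.

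It follows from (13) that $\varepsilon^2\sim c^2p_*^2/(4\pi n\nu^2\ell^2)$. Since $cp_*^2\to1$, this gives $N\sim\pi n\Sigma(\ell)$.

It also follows that $\mathrm{Var}(G_n(x)-G_n(x'))\le C|x-x'|^{1/2}$. A single source contributes $O(\log n/(n\varepsilon))=o(1)$ to $G_n(x)$. Its contribution to the increment is at most

$$C\log n\,\min(1,\ell|x-x'|)/(n\varepsilon)=o(1)\,|x-x'|^{1/4}.$$

So all cumulants of order three or more tend to zero, and Rosenthal's inequality gives $\|G_n(x)-G_n(x')\|_{L^q}\le C_q|x-x'|^{1/4}$.

By Kolmogorov's criterion, $G_n$ converges in law, locally uniformly, to the locally Hölder field $G=\sqrt{4\pi}\,(1-\Delta)^{-1}\dot W$. The suprema of $|G_n|$ over unit squares have bounded moments. With $\langle x\rangle=(1+|x|^2)^{1/2}$, summing over squares shows that

$$K_n=1+\sup_x|G_n(x)|/\langle x\rangle$$

has bounded moments of every order. In particular, $K_n\le n^\kappa$ w.o.p.

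*3) An a priori bound.* For a solution $p$ of (11), put

$$x_j=y_j/\ell,\qquad u_j=(p_je^{-\zeta_j}-p_*)/\varepsilon,\qquad U_j=(p_j-p_*)/\varepsilon.$$

For $j\in\Lambda$ we have $U_j=(1+o(1))u_j+(1+o(1))G_n(x_j)$. Suppose that $u_j\le\varphi(x_j)$ for all $j$, with equality at $i\in\Lambda$. Suppose also that $\varphi\ge-1/\varepsilon$ and that its first two derivatives are $O(n^\kappa)$. Lemma 4, applied to $w=p_*+\varepsilon\varphi(\cdot/\ell)$, gives

$$V_n'(U_i)-\frac{p_i}{p_*}G_n(x_i)+e^{\zeta_i}\mathcal L\varphi(x_i)\le o(1).\tag{31}$$

For a constant $C_1\ge8$, let $d=\sup_j(u_j-C_1K_n\langle x_j\rangle)$. If $d>0$, it is attained at some $i\in\Lambda$, because $\varepsilon\rho/\ell\to\infty$. At that link $U_i\ge u_i/4\ge1$. Using $V_n'(U_i)\ge c_0U_i$ in (31), we get

$$\tfrac{c_0}4\bigl(d+C_1K_n\langle x_i\rangle\bigr)\le3K_n\langle x_i\rangle+CC_1K_n.$$

If also $C_1\ge12/c_0$, this forces $d\le CK_n$. Together with the symmetric argument, we obtain w.o.p.

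$$|u_j|\le CK_n\langle x_j\rangle\quad\text{for all }j.\tag{32}$$

This proves part 3.

*4) The limit field.* We use the following case of [14, Theorem 4], in the numbering of the arXiv version.

> Let $m_0>0$. Let $\tilde V:\mathbb R\to\mathbb R$ be smooth, positive and convex, with $\tilde V,\tilde V',\tilde V''$ growing at most exponentially. Then $(m_0^2-\Delta)\phi+\tilde V'(\phi)=\dot W$ on $\mathbb R^2$ has a continuous strong solution. For every $x$, the density of $\phi(x)$ is proportional to $\exp[-4\pi(m_0^2u^2/2+\tilde V(u))]$.

Apply it with $\tilde V(u)=1+V(\sqrt{4\pi}\,u)/(4\pi)$. Put $U^{m_0}=\sqrt{4\pi}\,\phi$ and $v^{m_0}=U^{m_0}-G$. Then $U^{m_0}(x)$ has density proportional to $e^{-V(u)-m_0^2u^2/2}$, and

$$-\Delta v^{m_0}=G-m_0^2U^{m_0}-V'(U^{m_0}).$$

Thus $v^{m_0}(x)$ and $\Delta v^{m_0}(x)$ have all moments bounded, uniformly in $x$ and $m_0\le1$. By the interior $W^{2,q}$ estimate and Sobolev embedding [19], so do the $C^1$ norms of $v^{m_0}$ on unit squares.

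Let $(G,v)$ be a subsequential limit in law as $m_0\to0$, and put $U=G+v$. Each $U(x)$ has density proportional to $e^{-V}$, and

$$-\Delta v+V'(U)=G.\tag{33}$$

This is equivalent to (18), so part 1 holds. The moment bounds give $\sup_x|v(x)|/\langle x\rangle<\infty$ almost surely. Schauder estimates [19] give $v\in C^2$.

*5) Convergence.* Use Skorokhod's theorem and regular conditional distributions. Along a further subsequence, realize the networks and $(G,v)$ on one space so that, almost surely, $G_n\to G$ locally uniformly, $K_n$ is bounded, and all the w.o.p. events above hold for large $n$. Fix such an outcome. By (32), $|u_j|\le K\langle x_j\rangle$ for some finite $K$.

Let $t>0$. Outside a large disc, $v+t|x|^2\ge K\langle x\rangle$. Choose a $C^2$ function $\varphi$ that equals $v+t|x|^2$ near that disc, is at least $K\langle x\rangle$ outside it, and equals $K\langle x\rangle$ far away.

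Take any sequence of solutions of (11), and put $d_n=\sup_j(u_j-\varphi(x_j))$. Suppose that $d_n\to d>0$ along a subsequence. The suprema are attained at points of the disc, which we may assume converge to some $x$. Apply (31) to $\varphi+d_n$ and pass to the limit:

$$V'\bigl(U(x)+t|x|^2+d\bigr)-G(x)-\Delta v(x)-4t\le0.$$

By (33) and convexity, $V'(U(x)+d)-V'(U(x))\le4t$. By (17), the left side is at least $\theta_2^2d^3/12$, and it equals $d$ if $\theta_2=0$. So $d$ is bounded by a quantity that tends to zero with $t$.

Letting $t\to0$ gives $\limsup_n\max_{|x_j|\le M}(u_j-v(x_j))\le0$ for every $M$. The lower bound is symmetric. Hence $U_j-U(x_j)\to0$ uniformly on bounded sets, which is part 2. ∎
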